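# Quadratic Variation and Instance-Optimal Regret in Online Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods adjust a miscoverage level in order to follow an unknown, drifting oracle level. Gibbs and Candès bounded the pinball regret of their DtACI method over a window of $n$ rounds by $O(\sqrt{n\log n}+\sqrt{nP})$, where $P$ is the path length of the oracle. We show that, in expectation and with no assumptions on the data, the same algorithm satisfies this bound with $P$ replaced by the quadratic variation $Q\le P$ of the oracle. No algorithm has such a guarantee against arbitrary comparison sequences. We then give a method that works on all intervals at once and adapts to an unknown density lower bound $p\ge0$. Its regret is bounded by an explicit functional of the oracle path, plus a term that does not depend on the drift. This functional is optimal up to a constant for every individual path. Even a procedure that is told all the values of the oracle in order, and is unaware only of their timing, cannot do better.

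## 1 Introduction

Suppose that pairs $(X_t,Y_t)$, $1\le t\le T$, arrive one at a time from a process whose law may change in any way. After seeing $X_t$ and the past, we must issue a set that contains $Y_t$ with probability close to $1-\alpha$. Conformal inference supplies a nested family of candidate sets, indexed by a nominal miscoverage level. Under distribution shift, the nominal level $\alpha_t^*$ that delivers the right coverage moves over time and has to be learned.

Adaptive conformal inference (ACI; Gibbs and Candès, 2021) follows $\alpha_t^*$ by gradient descent on the pinball loss. Its successor DtACI (Gibbs and Candès, 2024) learns the step size as well. The main theorem of the latter paper shows that the regret on any window $I$ of a chosen length $n$ is
$$O\big(\sqrt{n\log n}+\sqrt{nP}\big),\qquad P=\sum_{t,t+1\in I}|\alpha^*_{t+1}-\alpha^*_t|. \tag{1}$$
General online learning methods attain $O(\sqrt{n(P+\log T)})$ for all window lengths together (Zhang, Lu and Yang, 2020; see also Cutkosky, 2020). The order $\sqrt{nP}$ cannot be improved as a function of $P$.

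This does not make $P$ the right measure of distribution shift. It charges as much for a thousand oscillations of size $1/1000$ as for one jump across the whole range. In this article we identify the right measure. There are three main results.

1. **A sharper theorem for DtACI itself** (Theorem 3.1). The path length in (1) can be replaced by the expectation of
$$Q=\max_{t_0<\dots<t_m\text{ in }I}\ \sum_{j=1}^m(\alpha^*_{t_j}-\alpha^*_{t_{j-1}})^2 .$$
This is never larger than $P$ and can be smaller by a power of $n$. No independence, smoothness or density assumption is needed, and no logarithm multiplies $Q$.

2. **Adaptation to curvature on all intervals** (Theorem 3.2). A method that learns a schedule of step sizes replaces $\sqrt{nQ}$ by a functional $\Psi_p$, which decreases as the density lower bound $p$ grows. It also keeps the deterministic path-length guarantee against every comparison sequence.

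3. **A matching lower bound for each path** (Theorem 3.3). For every sequence $u$, every procedure has regret at least of order $\Psi_p(u)$ on some stream whose oracle is a retiming of $u$.

The gain comes from a property that worst-case analyses discard: the expected ACI update always points towards $\alpha_t^*$. Proposition 3.1 shows that the first result is false for arbitrary comparison sequences, whatever the algorithm.

## 2 Methodology

### 2.1 Prediction sets and the oracle level

Let $\hat C_t(\theta)$ be prediction sets that shrink as $\theta$ grows, equal to the whole response space for $\theta\le0$ and empty for $\theta\ge1$. Put
$$\mathrm{err}_t(\theta)=\mathbf 1\{Y_t\notin\hat C_t(\theta)\},\qquad \beta_t=\sup\{\theta:Y_t\in\hat C_t(\theta)\}\in[0,1].$$
The pinball loss $\ell(\beta,\theta)=\alpha(\beta-\theta)-\min\{0,\beta-\theta\}$ is convex and $1$-Lipschitz in $\theta$. The quantity $\mathrm{err}_t(\theta)-\alpha$ is a subgradient of $\ell(\beta_t,\cdot)$ at $\theta$.

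Let $(\mathcal F_t)$ be a filtration to which the data are adapted and for which the chosen level $\alpha_t$ is $\mathcal F_{t-1}$-measurable. Any random seeds are independent of the data. Write $F_t(z)=\mathbb P(\beta_t\le z\mid\mathcal F_{t-1})$. An *oracle level* is an $\mathcal F_{t-1}$-measurable $\alpha_t^*\in[0,1]$ with
$$F_t(\alpha_t^*-)\le\alpha\le F_t(\alpha_t^*).$$
One always exists. When $F_t$ is continuous, it gives conditional coverage exactly $1-\alpha$. The conditional excess loss of a level $\theta$ is
$$R_t(\theta)=\mathbb E[\ell(\beta_t,\theta)-\ell(\beta_t,\alpha_t^*)\mid\mathcal F_{t-1}]=\int_{\alpha_t^*}^{\theta}(F_t(z)-\alpha)\,dz\ \ge0. \tag{2}$$
For an interval $I=[r,s]$ of $n$ rounds, we study
$$\mathrm{Reg}(I)=\mathbb E\sum_{t\in I}\big[\ell(\beta_t,\alpha_t)-\ell(\beta_t,\alpha_t^*)\big]=\mathbb E\sum_{t\in I}R_t(\alpha_t).$$
By (2), this dominates the expected regret against any predictable sequence.

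We say that *condition $D(p)$ holds on $I$* if, for each $t\in I$, the conditional law of $\beta_t$ dominates $p$ times Lebesgue measure on $[0,1]$. A density bounded below by $p$ suffices, and $D(0)$ always holds. Under $D(p)$, equation (2) gives
$$R_t(\theta)\ge \tfrac p2(\theta-\alpha_t^*)^2,\qquad\theta\in[0,1], \tag{3}$$
as in Proposition 3.1 of Gibbs and Candès (2024).

For a finite sequence $u$, define
$$P(u)=\sum_t|u_{t+1}-u_t|,\qquad Q(u)=\max_{t_0<\dots<t_m}\sum_{j=1}^m(u_{t_j}-u_{t_{j-1}})^2,$$
where the maximum is also over $m$. We write $u_A$ for the restriction of $u$ to those of its indices that lie in $A$. The letter $C$ denotes universal constants, and $c_\alpha$ denotes positive constants that depend only on $\alpha$. Both may change from line to line.

### 2.2 Adaptive conformal inference and its dynamic tuning

ACI with step size $\gamma$ is the recursion
$$x_{t+1}=x_t+\gamma(\alpha-\mathrm{err}_t(x_t)).$$
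*Clipped ACI* also projects each iterate onto $[0,1]$.

DtACI runs unclipped copies $\alpha_t^1,\dots,\alpha_t^k$ with step sizes $\gamma_1<\dots<\gamma_k$, all started in $[0,1]$. It outputs one of them at random, with probabilities given by exponential weights with learning rate $\eta$ and uniform mixing rate $\sigma$. We need only one fact about these weights (Gibbs and Candès, 2024, Lemma 3.1). If $\sigma\le1/2$, then for all data, all $I$ and all $i$,
$$\sum_{t\in I}\mathbb E\,\ell(\beta_t,\alpha_t)\le\sum_{t\in I}\ell(\beta_t,\alpha_t^i)+\eta\sum_{t\in I}\mathbb E\,\ell(\beta_t,\alpha_t)^2+\frac{\log(k/\sigma)+2\sigma n}{\eta}, \tag{4}$$
where the expectation is over the random choice alone.

### 2.3 Adaptive conformal inference with Markov step sizes

After a large jump in $\alpha_t^*$, one would like to take large steps and then shrink them gradually, keeping the progress already made. A copy of ACI with a fixed step size cannot do this. We therefore aggregate over schedules of step sizes.

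An *expert* $e$ consists of three items:

- a starting time $r_e\in\{1,\dots,T\}$;
- a learning rate $\eta_e\in\{1/2,1/4,\dots\}$ with $\eta_e\ge1/(32T)$;
- a schedule $\gamma^{(1)},\gamma^{(2)},\dots$ with $\gamma^{(1)}=1$.

The expert starts from $x^e_{r_e}=\alpha$ and runs clipped ACI until time $T$. Its $j$-th *block* lasts $1/(\eta_e\gamma^{(j)})$ rounds and uses step size $\gamma^{(j)}$. The prior on schedules draws $\gamma^{(j+1)}$ uniformly from the list $\gamma^{(j)}/2,\ \gamma^{(j)},\ \min\{2\gamma^{(j)},1\}$.

> **Algorithm 1: Markov-step ACI (MsACI).**
> Give each expert the weight $w^e=r_e^{-2}\eta_e\times(\text{prior probability of its schedule})$. For $t=1,\dots,T$, using the experts with $r_e\le t$:
>
> 1. Output $\alpha_t=\sum_e\eta_ew^ex_t^e\big/\sum_e\eta_ew^e$.
> 2. Observe the outcome and multiply $w^e$ by $1+\eta_e\big(\ell(\beta_t,\alpha_t)-\ell(\beta_t,x_t^e)\big)$.
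> 3. Advance each expert by one step of clipped ACI.

The algorithm needs no window length and no knowledge of the drift or the densities. It runs in time polynomial in $T$, because experts can be merged when they share a learning rate, a step size, a remaining block length and an iterate. Every step size reached is at least $1/T$. Hence every iterate has the form $(A\alpha-B)2^{-\lceil\log_2T\rceil}$ with integers $A,B=O(T^2)$, and there are polynomially many merged states. The method is nevertheless much heavier than DtACI, and our interest in it is theoretical.

### 2.4 Comparison to existing methods

Bhatnagar et al. (2023) obtained regret guarantees for conformal prediction on intervals of all lengths. Liang, Ren and Chen (2026) study a different loss, the absolute training-conditional coverage error. For independent data with change points or Kolmogorov–Smirnov drift, they find its minimax rate up to logarithms.

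In convex optimization with noisy gradients, Yang et al. (2016) proved that $\sqrt{nP}$ is the optimal order when $P$ is the path length of the minimizers. For strongly convex losses, the rate $n^{1/3}P^{2/3}$ is known up to logarithms (Baby and Wang, 2022), and it holds on every interval (Wang, Zhao and Zhou, 2026). Sums of squared increments appear in Zhang et al. (2017), under curvature and smoothness assumptions and with several exact gradients per round.

The closest results use wavelets (Zhang, Cutkosky and Paschalidis, 2023; Jacobsen and Orabona, 2024; Liautaud, Gaillard and Wintenberger, 2025). Jacobsen and Orabona show that the sum of squared *consecutive* increments cannot replace $P$. They obtain a locally averaged substitute, which implies regret $\sqrt{nQ}$ times a power of $\log n$ over the full horizon. That bound holds for arbitrary comparison sequences, so by Proposition 3.1 it must lose a logarithm. Our bounds against the oracle lose none. They are also local in time and have a matching lower bound for each path.

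Several of our tools are borrowed.

- Splitting a tracking error into lag and noise is classical in adaptive filtering (Widrow et al., 1976).
- The weight update in Algorithm 1 is the Prod rule (Cesa-Bianchi, Mansour and Stoltz, 2007), with several learning rates (Gaillard, Stoltz and van Erven, 2014) and late-starting experts (Daniely, Gonen and Shalev-Shwartz, 2015).
- Markov priors on sequences of experts appear in Vovk (1999).
- The passage from second-order bounds to fast rates follows Koolen, Grünwald and van Erven (2016).
- Lemma 3.3 is an adaptive subdivision in the style of Birman and Solomyak (1967).
- Theorem 3.3 combines a block construction, as in Besbes, Gur and Zeevi (2015), with the change-of-measure argument for detection delays (Lai, 1998).

## 3 Regret and coverage properties

We first treat DtACI and MsACI, then give the lower bounds, and finally pass from regret to coverage. The proofs are in the Appendix.

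### 3.1 Dynamic regret of DtACI

The starting point is a deterministic fact about a sequence that moves towards a target at arbitrary speeds.

**Lemma 3.1.** *Let $y_{t+1}=y_t+a_t(u_t-y_t)$ for $t\in I=[r,s]$, where $a_t\in[0,1]$. Then*
$$\sum_{t\in I}a_t(u_t-y_t)^2\le\Big(|y_r-u_r|+\sqrt{Q(u_I)}\Big)^2 .$$

Apart from noise, ACI is such a sequence. Its speeds depend on the unknown $F_t$ and on its own iterates. The lemma holds for all speeds, so we need not control them.

**Lemma 3.2.** *Let $(x_t)$ follow ACI or clipped ACI with step size $\gamma$ on $I$, from a bounded $\mathcal F_{r-1}$-measurable point $x_r$. Then*
$$\mathbb E\sum_{t\in I}R_t(x_t)\le\frac4\gamma\,\mathbb E\big[(x_r-\alpha_r^*)^2+Q(\alpha_I^*)\big]+3\gamma n .$$

Together with (4), this gives our first main result.

**Theorem 3.1.** *Run DtACI with $\sigma\le1/2$, $\gamma_k\ge1$ and $\gamma_{i+1}/\gamma_i\le2$ for all $i<k$. For every data-generating process and every interval $I$ of length $n$,*
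$$\frac{\mathrm{Reg}(I)}{n}\le\frac{\log(k/\sigma)+2\sigma n}{\eta n}+\frac\eta n\sum_{t\in I}\mathbb E\,\ell(\beta_t,\alpha_t)^2+22\max\Bigg\{\sqrt{\frac{1+\mathbb E\,Q(\alpha_I^*)}{n}},\ \gamma_1\Bigg\}.$$

The first two terms are those of Gibbs and Candès (2024, Theorem 3.1). Take $\sigma=1/(2n)$, $\eta=\sqrt{\log(2kn)/n}$, $\gamma_1\le n^{-1/2}$ and $\gamma_k\le2$. Then, on every window of length $n$,
$$\mathrm{Reg}(I)\le C\sqrt{n\log(2kn)}+C\sqrt{n\,\mathbb E\,Q(\alpha_I^*)}. \tag{5}$$

Increments are at most one, so $Q\le P$. The difference can be large. Suppose that $|\alpha_t^*-\alpha_{t'}^*|\le v\sqrt{|t-t'|}$. Then $Q\le v^2n$, while $P$ can be of order $vn$. The drift term per round falls from $\sqrt v$ in (1) to $v$ in (5). Random walks behave almost the same way: with bounded i.i.d. centred steps of variance $v^2$, one has $Q\sim2v^2n\log\log n$ (Lewko and Lewko, 2015).

### 3.2 Dynamic regret of MsACI

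Under $D(p)$ with $p>0$, a large displacement reveals itself quickly, so it should cost less than its square. Define
$$\Phi_\gamma(\Delta)=\frac1p\log\Big(1+\frac{p\Delta^2}{\gamma}\Big),$$
read as $\Delta^2/\gamma$ when $p=0$. For $u\in[0,1]^n$, put
$$\Psi_p(u)=\inf_{\gamma>0}\Bigg\{\gamma n+\max_{t_0<\dots<t_m}\sum_{j=1}^m\Phi_\gamma(u_{t_j}-u_{t_{j-1}})\Bigg\}. \tag{6}$$
Thus $\Psi_p(u)\le\Psi_0(u)=2\sqrt{nQ(u)}$. The next lemma shows that $p\Psi_p$ controls the number of blocks in a good schedule. For a block $B$, let $B^+$ denote $B$ together with the following round.

**Lemma 3.3.** *Let $u\in[0,1]^I$, let $\eta\in\{1/2,1/4,\dots\}$ and let $p\ge\eta$. There are consecutive blocks $B_1,\dots,B_J$, starting at $r$, each meeting $I$ and together covering $I$, such that:*

1. *the lengths are powers of two, all at least $|B_1|=1/\eta$, and $|B_{j+1}|/|B_j|\in\{1/2,1,2\}$;*
2. *$\eta^2|B_j|\,Q(u_{B_j^+})\le1$ for every $j$;*
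3. *$J\le C\big(\log(2n)+p\Psi_p(u)\big)$.*

Each block turns out to cost $O(1/p)$, including the cost of learning the schedule.

**Theorem 3.2.** *MsACI has the following properties on every interval $I=[r,s]$ of length $n$.*

*(a) For every $p\ge0$ and every process satisfying $D(p)$ on $I$,*
$$\mathrm{Reg}(I)\le C\,\mathbb E\,\Psi_p(\alpha_I^*)+C\min\Big\{\sqrt{n\log(2s)},\ \frac{\log(2s)}p\Big\}.$$

*(b) For every data sequence and every $u\in[0,1]^I$,*
$$\sum_{t\in I}\big[\ell(\beta_t,\alpha_t)-\ell(\beta_t,u_t)\big]\le C\sqrt{n\big(P(u)+\log(2s)\big)}.$$

To read off rates for $p>0$, substitute $\gamma=p\varepsilon^2$ in (6):
$$p\Psi_p(u)=\inf_{\varepsilon>0}\{p^2\varepsilon^2n+W_\varepsilon(u)\},\qquad W_\varepsilon(u)=\max_{t_0<\dots<t_m}\sum_j\log\Big(1+\frac{(u_{t_j}-u_{t_{j-1}})^2}{\varepsilon^2}\Big). \tag{7}$$
For $0<q\le2$, let $V_q=\max\sum_j|u_{t_j}-u_{t_{j-1}}|^q$. The inequality $\log(1+x)\le(2/q)x^{q/2}$ and the choice $\varepsilon^{q+2}=V_q/(p^2n)$ give
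$$\Psi_p(u)\le\frac{1+2/q}{p}\,(p^2n)^{q/(q+2)}\,V_q^{2/(q+2)} .$$
For $q=1$ this is $3p^{-1/3}n^{1/3}P^{2/3}$, with no logarithm. If $u$ changes value at most $K$ times, the choice $\varepsilon^2=K/(p^2n)$ gives
$$\Psi_p(u)\le\frac Kp\big(1+\log(1+p^2n/K)\big).$$

### 3.3 Lower bounds

A *retiming* of $u\in[0,1]^n$ is a sequence $(u_{\varphi(1)},\dots,u_{\varphi(n)})$, where $\varphi:\{1,\dots,n\}\to\{1,\dots,n\}$ is nondecreasing. It takes the values of $u$ in order, possibly skipping some and repeating others. Retiming never increases $\Psi_p$. A *procedure* is any possibly randomized rule that chooses $\alpha_t\in\mathbb R$ from $\beta_1,\dots,\beta_{t-1}$.

**Theorem 3.3.** *Let $0\le p\le\min\{\alpha,1-\alpha\}/4$ and $u\in[0,1]^n$. For every procedure, even one designed for this $u$ and $p$, there are independent $\beta_1,\dots,\beta_n$ that satisfy $D(p)$, whose unique oracle sequence is a retiming of $u$, and for which*
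$$\mathrm{Reg}([1,n])\ge c_\alpha\Psi_p(u).$$

Suppose that some procedure guarantees $\mathrm{Reg}([1,n])\le\mathcal B(\alpha^*)$ under $D(p)$, for a functional $\mathcal B$ that does not increase under retiming. Bounds that increase with path length, number of changes, range or any $V_q$ are all of this kind. Theorem 3.3 forces $\mathcal B(u)\ge c_\alpha\Psi_p(u)$ for every $u$. Apart from its drift-free term, MsACI therefore matches all such guarantees at once, up to a constant. When $p=0$, so does DtACI on windows of its chosen length. We make no optimality claim for the drift-free terms.

The next result shows that (5) has no worst-case counterpart. Its proof is the familiar tent construction at Hölder exponent $1/2$.

**Proposition 3.1.** *Let $2\le m\le n$ be powers of two. For every procedure there are fixed $\beta_1,\dots,\beta_n$ and $u\in[0,1]^n$ with $Q(u)\le n/m$ such that*
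$$\mathbb E\sum_{t=1}^n\big[\ell(\beta_t,\alpha_t)-\ell(\beta_t,u_t)\big]\ge c_\alpha\frac{n}{\sqrt m}\log m .$$

For $m$ of order $\sqrt n$, this exceeds $\sqrt{n\log n}+\sqrt{nQ(u)}$ by a factor at least of order $\log n$.

### 3.4 Bounds on the short-term coverage

Under $D(p)$ with $p>0$, inequality (3) and Theorem 3.2 show that MsACI satisfies
$$\frac1n\sum_{t\in I}\mathbb E(\alpha_t-\alpha_t^*)^2\le\frac{C\,\mathbb E\,\Psi_p(\alpha_I^*)}{pn}+\frac{C\log(2s)}{p^2n}.$$

To control coverage itself, a density upper bound suffices. Suppose that each $F_t$ is $L$-Lipschitz. Then $F_t(\alpha_t^*)=\alpha$. Writing $\delta=|F_t(\theta)-\alpha|$, the region whose area appears in (2) contains a triangle of height $\delta$ and base $\delta/L$. Hence $R_t(\theta)\ge\delta^2/(2L)$, and
$$\frac1n\sum_{t\in I}\mathbb E\Big(\mathbb P\big(Y_t\in\hat C_t(\alpha_t)\mid\mathcal F_{t-1}\big)-(1-\alpha)\Big)^2\le\frac{2L\,\mathrm{Reg}(I)}{n}.$$
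Either (5) or Theorem 3.2(a) can be inserted on the right. These bounds concern conditional coverage probabilities. They do not assert exact long-run coverage on every data sequence.

## A Appendix

### A.1 Proofs for Section 3.1

#### A.1.1 Proof of Lemma 3.1

All quantities in the statement are fixed numbers. On an auxiliary probability space, take independent variables $\omega_t\sim\mathrm{Bernoulli}(a_t)$. Set $U_r=y_r$. Let $U_{t+1}=u_t$ if $\omega_t=1$, and $U_{t+1}=U_t$ otherwise. Since $\omega_t$ is independent of $U_t$, induction gives $\mathbb E U_t=y_t$. By Jensen's inequality,
$$a_t(u_t-y_t)^2\le a_t\,\mathbb E(u_t-U_t)^2=\mathbb E(U_{t+1}-U_t)^2 .$$
The successive values of $U$ form a subsequence of $(y_r,u_r,\dots,u_s)$. The sum over $t$ is therefore at most $Q(y_r,u_r,\dots,u_s)$. Finally, $\sqrt Q$ is a seminorm, and this sequence is the sum of $(u_r,u_r,\dots,u_s)$ and $(y_r-u_r,0,\dots,0)$. The triangle inequality finishes the proof. ∎

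#### A.1.2 Proof of Lemma 3.2

Write
$$u_t=\alpha_t^*,\qquad d_t=x_t-u_t,\qquad g_t=\mathrm{err}_t(x_t)-\alpha,\qquad b_t=\mathbb E[g_t\mid\mathcal F_{t-1}].$$
By (2) and the subgradient inequality, $0\le R_t(x_t)\le b_td_t$. Define the predictable speed
$$a_t=\min\{1,\gamma b_t/d_t\}\in[0,1],$$
with $a_t=1$ if $d_t=0$. If $a_t<1$, then $b_td_t=a_td_t^2/\gamma$. If $a_t=1$, then $|d_t|\le\gamma$. In either case,
$$R_t(x_t)\le a_td_t^2/\gamma+\gamma. \tag{8}$$

Let $\zeta_t=a_td_t-\gamma g_t$. The number $a_td_t$ lies between $0$ and $\gamma b_t$, and it equals $\gamma b_t$ unless $a_t=1$. In particular, both $a_td_t$ and $\gamma g_t$ lie in $[-\gamma\alpha,\gamma(1-\alpha)]$. Hence
$$|\zeta_t|\le\gamma,\qquad(1-a_t)\zeta_t=\gamma(1-a_t)(b_t-g_t).$$
Clipping can only move an iterate towards $u_t\in[0,1]$. So there is an $\mathcal F_t$-measurable $c_t\in[0,1]$, equal to one when no clipping occurs, with
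$$x_{t+1}-u_t=c_t\big((1-a_t)d_t+\zeta_t\big).$$

Define a noiseless copy by $y_r=x_r$ and $y_{t+1}-u_t=c_t(1-a_t)(y_t-u_t)$. The difference $z_t=x_t-y_t$ is predictable and satisfies
$$z_r=0,\qquad z_{t+1}=c_t\big((1-a_t)z_t+\zeta_t\big).$$
Squaring gives
$$z_{t+1}^2\le(1-a_t)z_t^2+2\gamma(1-a_t)z_t(b_t-g_t)+\gamma^2 .$$
Summing over $I$,
$$N:=z_{s+1}^2+\sum_{t\in I}a_tz_t^2\ \le\ \gamma^2n+2\gamma\sum_{t\in I}(1-a_t)z_t(b_t-g_t). \tag{9}$$

The sequence $y$ moves towards $u$ at speeds $1-c_t(1-a_t)\ge a_t$. Applying Lemma 3.1 to each realization yields
$$\sum_{t\in I}a_t(y_t-u_t)^2\le2d_r^2+2Q(u_I).$$
Since $d_t^2\le2(y_t-u_t)^2+2z_t^2$, inequality (8) gives the pathwise bound
$$\sum_{t\in I}R_t(x_t)\le\frac{4d_r^2+4Q(u_I)+2N}{\gamma}+\gamma n. \tag{10}$$
The last sum in (9) consists of bounded martingale differences, so $\mathbb EN\le\gamma^2n$. Taking expectations in (10) proves the lemma. ∎

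#### A.1.3 Proof of Theorem 3.1

An ACI iterate increases when it is negative and decreases when it exceeds one. Thus $\alpha_t^i\in[-\gamma_i,1+\gamma_i]$, and $(\alpha_r^i-\alpha_r^*)^2\le2+2\gamma_i^2$. Put $\gamma_*=\sqrt{(1+\mathbb EQ(\alpha_I^*))/n}$. This is at most one, because $Q\le n-1$. By Lemma 3.2,
$$\frac1n\,\mathbb E\sum_{t\in I}R_t(\alpha_t^i)\le\frac{8\gamma_*^2}{\gamma_i}+11\gamma_i .$$
If $\gamma_*<\gamma_1$, the choice $i=1$ makes the right side at most $19\gamma_1$. Otherwise some $\gamma_i$ lies in $[\gamma_*/2,\gamma_*]$ and makes it at most $22\gamma_*$. Apply (4) with this deterministic $i$ and take expectations over the data. ∎

### A.2 Proofs for Section 3.2

#### A.2.1 Proof of Lemma 3.3

For a block $B$, let $3B$ consist of $B$ and the $|B|$ integers on each side of it. Call $B$ *rough* if
$$r\in3B\qquad\text{or}\qquad\eta^2|B|\,Q(u_{3B})>1 .$$
Begin with the block that starts at $r$ and whose length is the smallest power of two that is at least $\max\{n,1/\eta\}$. Repeatedly bisect every rough block of length greater than $1/\eta$. Let $B_1,\dots,B_J$ be the final blocks that meet $I$.

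*Property 1.* Every block containing $r$ is rough, so $|B_1|=1/\eta$. Suppose that two adjacent final blocks satisfy $|B'|\ge4|B|$, and let $\bar B$ be the parent of $B$. Then $\bar B$ is rough and adjacent to $B'$, and $|B'|\ge2|\bar B|$. Hence $3\bar B\subseteq3B'$, so $B'$ is rough. It would have been bisected, which is a contradiction.

*Property 2.* A final block either is not rough or has length $1/\eta$. In the first case use $B^+\subseteq3B$. In the second use $Q(u_{B^+})\le|B|=1/\eta$.

*Property 3.* The number $J$ is at most one plus the number of bisected blocks. If any block is bisected, the initial block has length less than $2n$. Fix $\varepsilon>0$, and put $m_0=1/(\eta\varepsilon)^2$ and $W=W_\varepsilon(u)$.

At most two blocks of each length satisfy $r\in3B$, which accounts for $C\log(2n)$ blocks. At most $4n/m_0\le4p^2\varepsilon^2n$ blocks are longer than $m_0$. Every other bisected block has $|B|\in(2^{-i-1}m_0,2^{-i}m_0]$ for some integer $i\ge0$, and it satisfies
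$$Q(u_{3B})>2^i\varepsilon^2 .$$
For fixed $i$ these blocks have a common length, so their triples can be divided into three families of disjoint intervals. Put $\lambda_i=2^{i/8}\varepsilon$. We distinguish two kinds of block.

The first kind has $|u_{t+1}-u_t|>\lambda_i$ for some $t,t+1\in3B\cap I$. Summed over $i$, the number of such blocks is at most
$$3\sum_t\#\{i\ge0:|u_{t+1}-u_t|>\lambda_i\}\le C\sum_t\log\Big(1+\frac{(u_{t+1}-u_t)^2}{\varepsilon^2}\Big)\le CW.$$

For the second kind, all one-step increments in $3B\cap I$ are at most $\lambda_i$. We claim that
$$W_\varepsilon(u_{3B})\ge2^{i/8}/17 .$$
Take a subsequence attaining $Q(u_{3B})$.

- If all its increments are at most $4\cdot2^{i/4}\varepsilon$ in absolute value, then $\log(1+x)\ge x/(1+x)$ gives $W_\varepsilon(u_{3B})\ge2^i/(17\cdot2^{i/2})$.
- Otherwise one increment is larger. Subdivide it by stopping each time $u$ has advanced by at least $\lambda_i$ in its direction. Each advance is less than $2\lambda_i$, so we obtain at least $\lfloor2\cdot2^{i/8}\rfloor\ge2^{i/8}$ increments. Each contributes at least $\log2$.

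This proves the claim. The functional $W_\varepsilon$ is superadditive over disjoint intervals, so there are at most $51\cdot2^{-i/8}W$ blocks of the second kind for each $i$. Altogether,
$$J\le C\big(\log(2n)+p^2\varepsilon^2n+W_\varepsilon(u)\big).$$
The blocks do not depend on $\varepsilon$, so we may take the infimum and use (7). ∎

#### A.2.2 Two further estimates for ACI

**Lemma A.1.** *In the setting of Section A.1.2, suppose that ACI is clipped, $x_r\in[0,1]$, $\gamma\le1$, and $D(p)$ holds on $I$ with $p>0$. Then, if $s<T$,*
$$|d_{s+1}|\le e^{-p\gamma n}|d_r|+\sqrt{Q(u_{I^+})}+\sqrt N. \tag{11}$$
*Moreover, for any $s\le T$ and $0<\eta\le p/2$,*
$$\mathbb E\big[\exp(\eta N/\gamma)\mid\mathcal F_{r-1}\big]\le\exp(2\eta\gamma n). \tag{12}$$

*Proof.* The open interval between $x_t$ and $u_t$ has conditional probability at least $p|d_t|$. Hence $|b_t|\ge p|d_t|$. Since $p\gamma\le1$, it follows that $a_t\ge p\gamma$.

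The point $y_{s+1}$ is a convex combination of $y_r,u_r,\dots,u_s$. The weight on $y_r$ is at most $\prod_t(1-a_t)\le e^{-p\gamma n}$. Also $|u_t-u_{s+1}|\le\sqrt{Q(u_{I^+})}$ for $t\in I$, and $|z_{s+1}|\le\sqrt N$. This gives (11).

By (9),
$$N\le2N-\sum_{t\in I}a_tz_t^2\le2\gamma^2n+\sum_{t\in I}\big[4\gamma(1-a_t)z_t(b_t-g_t)-a_tz_t^2\big].$$
The variable $g_t$ ranges over an interval of length one, so Hoeffding's lemma gives
$$\mathbb E\big[e^{4\eta(1-a_t)z_t(b_t-g_t)}\mid\mathcal F_{t-1}\big]\le e^{2\eta^2z_t^2}\le e^{\eta a_tz_t^2/\gamma}.$$
Conditioning on one round at a time proves (12). ∎

#### A.2.3 Proof of Theorem 3.2

Put $\Lambda=\log(2s)$. Regret is always at most $n$. If $\Lambda>n/4$, both claims follow from this and $p\le1$. We therefore assume $\Lambda\le n/4$.

**Step 1: the weights.** By convexity of the loss and the choice of $\alpha_t$,
$$\sum_e\eta_ew^e\big(\ell(\beta_t,\alpha_t)-\ell(\beta_t,x_t^e)\big)\le0,$$
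where the sum is over the experts that have started. The total weight of all experts therefore never exceeds its initial value, which is at most $2$.

Fix the starting time $r$, a rate $\eta$, and the part of a schedule that is used on $I$. Suppose this part has $J$ blocks. The corresponding experts share their iterates $x_t$ on $I$ and have total initial weight at least $r^{-2}\eta3^{-J}$. With $D_t=\ell(\beta_t,\alpha_t)-\ell(\beta_t,x_t)$, we conclude that
$$\sum_{t\in I}\log(1+\eta D_t)\le\log(2r^2/\eta)+J\log3. \tag{13}$$
Every rate used below is at least $\sqrt{\Lambda/n}/32$. It is thus available to the algorithm, and $\log(2r^2/\eta)\le C\Lambda$.

**Step 2: part (b).** Take the power of two $\eta\in(\frac12\sqrt{\Lambda/n},\sqrt{\Lambda/n}]$. Let $\Gamma$ be the set of powers of two in $[1/(2\sqrt n),1]$. For $\gamma\in\Gamma$, consider the schedule that halves its step size until it reaches $\gamma$ and then stays there. It has $J\le\log_2(1/\gamma)+1+\eta\gamma n$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, inequality (13) gives
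$$\sum_{t\in I}D_t\le C\big(\sqrt{n\Lambda}+\gamma n\big). \tag{14}$$
This schedule divides $I$ into stretches $I_i$ with constant step sizes $2^{-i}\ge\gamma$, and
$$\sum_i2^i\le\frac2\gamma,\qquad\sum_i2^{-i}|I_i|\le\frac{\log_2(1/\gamma)}\eta+\gamma n\le C\sqrt{n\Lambda}+\gamma n. \tag{15}$$

On a stretch with step size $h$, the usual gradient descent inequality (Zinkevich, 2003) reads
$$\ell(\beta_t,x_t)-\ell(\beta_t,u_t)\le\frac{(x_t-u_t)^2-(x_{t+1}-u_t)^2}{2h}+\frac h2 .$$
Replacing $u_t$ by $u_{t+1}$ changes $(x_{t+1}-u_t)^2$ by at most $2|u_{t+1}-u_t|$. The sum over $I_i$ is therefore at most $2^{i-1}(1+2P(u_{I_i}))+2^{-i-1}|I_i|$. By (14) and (15), the left side of (b) is at most
$$C\Big(\frac{1+P(u)}\gamma+\gamma n+\sqrt{n\Lambda}\Big).$$
Choose $\gamma\in\Gamma$ within a factor of two of $\sqrt{(1+P(u))/n}$.

**Step 3: part (a) for $p<\sqrt{\Lambda/n}$.** Use the same experts. Apply (9) and (10) on each stretch, restarting $y_t$ and $z_t$ at its beginning. Combine the result with (14), (15) and the superadditivity of $Q$. For every $\gamma\in\Gamma$ we obtain, pathwise,
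$$\sum_{t\in I}R_t(\alpha_t)\le C\Big(\frac{1+Q(\alpha_I^*)}\gamma+\gamma n+\sqrt{n\Lambda}\Big)+M^\gamma,$$
where
$$M^\gamma=\sum_{t\in I}\big[R_t(\alpha_t)-R_t(x_t)-D_t+4(1-a_t)z_t(b_t-g_t)\big].$$
Both $x_t$ and $y_t$ lie in $[0,1]$, so the summands are martingale differences bounded by $6$. The Azuma–Hoeffding inequality gives $\mathbb E\max_{\gamma\in\Gamma}M^\gamma\le C\sqrt{n\Lambda}$. Choosing $\gamma$ separately for each realization, we get
$$\mathrm{Reg}(I)\le C\,\mathbb E\Psi_0(\alpha_I^*)+C\sqrt{n\Lambda}.$$

For $|\Delta|\le1$ we have $\Phi_\gamma(\Delta)\ge\Phi_{\gamma+p}(\Delta)\ge\Delta^2/(2(\gamma+p))$. Using $\gamma+p$ in the infimum that defines $\Psi_0$ shows that $\Psi_0\le2\Psi_p+pn$. In the present case $pn\le\sqrt{n\Lambda}\le\Lambda/p$, so (a) follows.

**Step 4: a good expert for $p\ge\sqrt{\Lambda/n}$.** Take the power of two $\eta\in(p/32,p/16]$. Apply Lemma 3.3 to the realized sequence $\alpha_I^*$. By Property 1, the step sizes $\gamma^{(j)}=1/(\eta|B_j|)$ form a permitted schedule.

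For the corresponding expert, let $d^{(j)}$ be the value of $x_t-\alpha_t^*$ at the start of $B_j$. Let $N_j$ be the quantity (9) for $B_j\cap I$. Normalize these by
$$h_j=\eta\,(d^{(j)})^2/\gamma^{(j)},\qquad\nu_j=\eta N_j/\gamma^{(j)} .$$
Property 2 says that $\eta Q(\alpha^*_{B_j^+\cap I})/\gamma^{(j)}\le1$. Hence (10) gives
$$\eta\sum_{t\in B_j\cap I}R_t(x_t)\le4h_j+2\nu_j+5 .$$
For $j<J$ we have $p\gamma^{(j)}|B_j|=p/\eta\ge16$ and $\gamma^{(j+1)}\ge\gamma^{(j)}/2$. Squaring (11) yields
$$h_{j+1}\le6\big(e^{-32}h_j+1+\nu_j\big)\le\tfrac12h_j+6+6\nu_j .$$
Since $h_1\le1$, it follows that $\sum_jh_j\le2+12J+12\sum_j\nu_j$. Therefore
$$\eta\sum_{t\in I}R_t(x_t)\le61J+50\sum_{j=1}^J\nu_j. \tag{16}$$

**Step 5: taking expectations.** The schedule in Step 4 depends on the whole realization, so we first prove two estimates for a fixed schedule. Its blocks have $\eta\gamma^{(j)}|B_j|=1$. Applying (12) block by block gives
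$$\mathbb E\exp\Big(\sum_{j=1}^J\nu_j-2J\Big)\le1. \tag{17}$$

Next, $\mathbb E[D_t\mid\mathcal F_{t-1}]=R_t(\alpha_t)-R_t(x_t)$, and (3) gives
$$D_t^2\le(\alpha_t-x_t)^2\le\frac4p\big(R_t(\alpha_t)+R_t(x_t)\big).$$
Use $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, together with $\eta\le p/16$. Then
$$\mathbb E\big[(1+\eta D_t)^{-1}\mid\mathcal F_{t-1}\big]\le\exp\Big(-\frac\eta2R_t(\alpha_t)+\frac{3\eta}2R_t(x_t)\Big).$$
Consequently,
$$Z:=\sum_{t\in I}\Big[\frac\eta2R_t(\alpha_t)-\frac{3\eta}2R_t(x_t)-\log(1+\eta D_t)\Big]\quad\text{satisfies}\quad\mathbb Ee^Z\le1. \tag{18}$$

At most $3^{J-1}$ schedules use exactly $J$ blocks on $I$, so $\sum_S6^{-J(S)}\le1$, where $S$ ranges over schedules restricted to $I$. Suppose that $\mathbb Ee^{H_S}\le1$ for each fixed $S$. For any random schedule $\hat S$, Jensen's inequality gives
$$\mathbb E\big[H_{\hat S}-J(\hat S)\log6\big]\le\log\mathbb E\sum_S6^{-J(S)}e^{H_S}\le0 .$$
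Apply this to (17) and (18) with the schedule from Step 4. We get $\mathbb E\sum_j\nu_j\le C\,\mathbb EJ$ and $\mathbb EZ\le C\,\mathbb EJ$. The definition of $Z$, combined with (13) and (16), now yields
$$\frac\eta2\,\mathrm{Reg}(I)\le C(\mathbb EJ+\Lambda).$$
By Property 3, $\mathbb EJ\le C(\Lambda+p\,\mathbb E\Psi_p(\alpha_I^*))$. Since $\eta>p/32$ and $\Lambda/p\le\sqrt{n\Lambda}$, this proves (a). ∎

### A.3 Proofs for Section 3.3

#### A.3.1 Proof of Theorem 3.3

Put $\kappa=\min\{\alpha,1-\alpha\}$. We may assume that $u$ is not constant, since otherwise $\Psi_p(u)=0$.

**Step 1: allocating the rounds.** Let $G(\gamma)$ be the maximum in (6). It is continuous and decreases from $\infty$ to $0$. Choose $\gamma$ with $G(\gamma)=2\gamma n$, so that
$$\Psi_p(u)\le3\gamma n .$$
Let $t_0<t_1<\cdots$ attain $G(\gamma)$, and put $\Delta_j=|u_{t_j}-u_{t_{j-1}}|$. There are fewer than $n$ increments, so $\sum_j\lfloor\Phi_\gamma(\Delta_j)/\gamma\rfloor\ge n$. We can therefore choose integers $m_j\ge0$ with
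$$\sum_jm_j=n,\qquad\gamma m_j\le\Phi_\gamma(\Delta_j). \tag{19}$$

Divide the rounds into consecutive blocks of lengths $m_j$. In block $j$ the oracle will equal $u_{t_{j-1}}$ and then $u_{t_j}$, with either part possibly empty. Every such sequence is a retiming of $u$.

We show that, however the earlier blocks were specified, block $j$ can be specified so that its expected regret is at least $c_\alpha\gamma m_j$. Later blocks do not affect this regret. Specifying the blocks in order then proves the theorem. Fix a block with $m=m_j\ge1$ and write $\Delta=\Delta_j>0$.

**Step 2: two laws.** Let $v_0<v_1$ be the values $u_{t_{j-1}},u_{t_j}$ in increasing order, and let $\bar v$ be their midpoint. Put
$$\mu=\max\Big\{p\Delta,\ \frac{\kappa}{4\sqrt m}\Big\}\le\frac\kappa4 .$$
Let $\mathcal L_\pm$ consist of $p$ times Lebesgue measure on $[0,1]$, an atom of mass $\alpha\pm\mu-p\bar v$ at $v_0$, and an atom at $v_1$ carrying the remaining mass. All atoms have mass at least $\kappa/2$.

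On $[v_0,v_1)$, the distribution function of $\mathcal L_+$ is at least $\alpha+\mu/2$, and that of $\mathcal L_-$ is at most $\alpha-\mu/2$. Below $v_0$ both are at most $p<\alpha$. From $v_1$ onwards both are at least $1-p>\alpha$. Their unique $\alpha$-quantiles are therefore $v_0$ and $v_1$, respectively.

By (2), a level equal to $\bar v$, or on the opposite side of $\bar v$ from the oracle, has excess loss at least $\mu\Delta/4$. The Kullback–Leibler divergence between the two laws, in either direction, is bounded by the chi-squared divergence. It is thus at most
$$K:=16\mu^2/\kappa .$$
Note that $K\le1/2$ and $Km\ge\kappa$.

**Step 3: delay or false alarms.** Put
$$D=\Big\lceil\frac{\log(1+Km)}{4K}\Big\rceil\le m,$$
and mark $M=\lfloor m/D\rfloor$ consecutive slots of length $D$ in the block. Under $\mathbb P_\infty$, use the law with quantile $u_{t_{j-1}}$ throughout the block. Under $\mathbb P_i$, switch to the other law at the start of slot $i$. Let $A_i$ be the event that, in at least half the rounds of slot $i$, the level $\alpha_t$ lies strictly on the same side of $\bar v$ as $u_{t_j}$.

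If $\mathbb P_i(A_i)<1/2$ for some $i$, then the regret in the block under $\mathbb P_i$ is at least $D\mu\Delta/16$.

Otherwise $\mathbb P_i(A_i)\ge1/2$ for every $i$. Up to the end of slot $i$, the measures $\mathbb P_i$ and $\mathbb P_\infty$ differ in only $D$ independent observations. Data processing gives
$$KD\ge\tfrac12\log\big(1/\mathbb P_\infty(A_i)\big)-\log2 ,$$
so $\mathbb P_\infty(A_i)\ge e^{-2KD}/4$. The regret in the block under $\mathbb P_\infty$ is then at least $Me^{-2KD}D\mu\Delta/32$. Writing $x=Km$, we have
$$e^{2KD}\le e\sqrt{1+x},\qquad M\ge\max\Big\{1,\ \frac{m}{2D}\Big\}\ge\max\Big\{1,\ \frac{x}{1+\frac12\log(1+x)}\Big\}.$$
Hence $Me^{-2KD}$ is bounded below by a positive universal constant.

In both cases, some specification of the block has regret at least
$$c_\alpha\frac\Delta\mu\log(1+Km). \tag{20}$$

**Step 4: comparison with $\gamma m$.** Suppose first that $\mu=\kappa/(4\sqrt m)$. Then (20) is at least $c_\alpha\Delta\sqrt m$. By (19), $\gamma m\le\Delta^2/\gamma$, so $\Delta\sqrt m\ge\gamma m$.

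Otherwise $\mu=p\Delta>0$. Put $z=p^2\Delta^2m$ and $w=p\gamma m$. Then (19) reads $w\le\log(1+z/w)$, which implies $w\le\max\{1,\log(1+z)\}$. Since $Km\ge\max\{\kappa,z\}$, the quantity (20) is at least
$$\frac{c_\alpha}p\max\{1,\log(1+z)\}\ge\frac{c_\alpha w}{p}=c_\alpha\gamma m .$$
This is the bound required in Step 1. ∎

#### A.3.2 Proof of Proposition 3.1

Draw $\beta_t\in\{0,1\}$ independently with $\mathbb P(\beta_t=0)=\alpha$, and put $\xi_t=\alpha-\mathbf 1\{\beta_t=0\}$. Then $\ell(\beta_t,\theta)\ge\alpha\beta_t-\xi_t\theta$, with equality for $\theta\in[0,1]$. The variable $\xi_t$ is centred and independent of $\alpha_t$. The expected regret against any data-dependent $u\in[0,1]^n$ is therefore at least $\mathbb E\langle\xi,u\rangle$.

For each $h\in\{2,4,\dots,m\}$, divide the rounds into blocks $B$ of length $h$. Let $\tau_B$ vanish outside $B$ and equal $\min\{j,h-j\}/h$ at the $j$-th round of $B$. Define
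$$S_h=\sum_{|B|=h}\operatorname{sign}(\langle\xi,\tau_B\rangle)\,\tau_B,\qquad u=\frac12+\frac17\sum_h\sqrt{\frac hm}\,S_h .$$
We have $|S_h(t)|\le1/2$ and $|S_h(t)-S_h(t')|\le\min\{1,|t-t'|/h\}$. Summing the geometric series shows that $u\in[0,1]^n$ and $|u_t-u_{t'}|\le\sqrt{|t-t'|/m}$. Hence $Q(u)\le n/m$.

The variable $H=\langle\xi,\tau_B\rangle$ satisfies $\mathbb EH^2\ge c_\alpha h$ and $\mathbb EH^4\le Ch^2$. By Hölder's inequality,
$$\mathbb E|H|\ge(\mathbb EH^2)^{3/2}/(\mathbb EH^4)^{1/2}\ge c_\alpha\sqrt h .$$
It follows that
$$\mathbb E\langle\xi,u\rangle\ge c_\alpha\sum_h\sqrt{\frac hm}\cdot\frac nh\cdot\sqrt h=c_\alpha\frac n{\sqrt m}\log_2m .$$
Some fixed realization of $\beta_1,\dots,\beta_n$, together with its sequence $u$, has expected regret at least this average. ∎
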